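# Exact convergence rates for likelihood estimators based on integral dimension reduction in generalized linear latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dimension Reduction Method (DRM) replaces the $q$-dimensional integrals in the likelihood of a latent variable model by integrals of dimension at most $s$, computed with $n_q$ Gauss–Hermite nodes per coordinate. We determine the exact order of the resulting estimation error in confirmatory factor models for $p$ binary items, when all item parameters are estimated and $p$ grows with the sample size. For $s<q$, the distance from the maximum likelihood estimator is of order $p^{-\rho}$, with $\rho=1+\lceil\min(n_q,s+1)/3\rceil$. This is one power of $p$ smaller than the error in the integrals. It improves the rate originally stated for the method in some cases and disproves it in others. We also find the exact exponent for models with simple structure. Finally, we show that a correction computed on a vanishing fraction of the subjects makes the approximation error negligible, even with $s=1$.

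## 1 Introduction

Tests and questionnaires are often analyzed by supposing that a few unobserved traits explain the associations among many responses. Generalized Linear Latent Variable Models (GLLVMs; Moustaki and Knott, 2000) formalize this idea. In the binary case, each of $n$ independent subjects has a vector $b\sim N(0,\Psi)$ of $q$ latent variables, with density $h$, and gives $p$ conditionally independent responses. A response pattern $y$ has probability

$$
f(y;\theta)=\int_{\mathbb R^q}g(y\mid b)h(b)\,db,\qquad \log g(y\mid b)=\sum_{j=1}^p\{y_j\eta_j(b)-\kappa(\eta_j(b))\},\tag{1}
$$

where $\eta_j(b)=\alpha_{0j}+\alpha_j^Tb$ and $\kappa(\eta)=\log(1+e^\eta)$. We consider confirmatory models, in which $\Psi$ is a correlation matrix and the loading $\alpha_{ja}$ is fixed at zero for $j$ in a known set $Z_a$. The vector $\theta$ collects the intercepts, the free loadings and the correlations, and $\theta^\circ$ is its true value.

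The integral (1) is commonly replaced by its Laplace approximation (Huber et al., 2004) or by Adaptive Gauss–Hermite (AGH) quadrature, which needs $n_q^q$ nodes. Bianconcini, Cagnone and Rizopoulos (2015) introduced a cheaper alternative, the DRM, built on the decomposition of Xu and Rahman (2004). Their Proposition 1 states that the DRM-based estimator satisfies

$$
\tilde\theta-\theta^\circ=O_p\big[\max\big(n^{-1/2},\,p^{-\lfloor n_q/3+1\rfloor}\big)\big],\tag{2}
$$

with an exponent that does not involve the dimension $s$ of the retained integrals. Our comparisons refer to that version of their work.

The exponent in (2) comes from the analyses of AGH by Liu and Pierce (1994) and Bianconcini (2014). Jin and Andersson (2020) corrected the order of the AGH integration error to $p^{-\lceil n_q/3\rceil}$, and Bilodeau et al. (2024) established it for random integrands. Bilodeau et al. (2026) developed the theory for likelihoods and estimators in two-level mixed models. Ogden (2017) stressed that inference is governed by the error in the score. For the Laplace approximation in a one-parameter random intercept model, she showed that this error is of order $p^{-2}$, one power smaller than the error in the integral.

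These results do not cover the truncation at $s$, nor a parameter whose dimension grows with $p$, as it does in (1). Cui and Xu (2026) treated this growing dimension for the exact likelihood. They showed that the likelihood has nearly flat directions, along which a small perturbation could have a large effect.

In this paper, we find the exact rate of the DRM-based estimator for every $q$, $s$ and $n_q$, with the Laplace and AGH estimators as special cases. The gain of one power observed by Ogden holds for all these rules, simultaneously for all item parameters. The rate does depend on $s$, so (2) fails when $n_q$ is large relative to $s$. We then give a two-phase version of the DRM that attains the rate $n^{-1/2}$ alone, at asymptotically the same cost.

Section 2 describes the approximation and its degree of exactness. Section 3 states the properties of the estimators, Section 4 presents the two-phase estimator, and Section 5 concludes. All proofs are in the appendices.

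## 2 Inference based on the DRM

Let $L(b)=\log g(y\mid b)+\log h(b)$. This function is strictly concave. Let $\hat b$ be its mode, and let $\hat C$ be the lower triangular Cholesky factor of $\{-L''(\hat b)\}^{-1}$. With $E_\phi$ denoting expectation for a standard normal vector $z$,

$$
f(y;\theta)=(2\pi)^{q/2}\det(\hat C)\,e^{L(\hat b)}B,\qquad B=E_\phi e^{\nu},\qquad \nu(z)=L(\hat b+\hat Cz)-L(\hat b)+\tfrac12|z|^2.\tag{3}
$$

The DRM approximation $\tilde f$ replaces $B$ by $\tilde B=Q[e^\nu]$, for the rule $Q$ defined below. We write $\ell=\sum_l\log f(y_l;\theta)$ and $\tilde\ell=\sum_l\log\tilde f(y_l;\theta)$.

### 2.1 The rule and its degree of exactness

Let $G$ be the $n_q$-point Gauss–Hermite rule for the standard normal distribution. For $S\subseteq\{1,\dots,q\}$, let $G_S$ apply $G$ to each coordinate in $S$ and set the other coordinates to zero. For $0\le s<q$,

$$
Q=\sum_{i=0}^s(-1)^{s-i}\binom{q-i-1}{s-i}\sum_{|S|=i}G_S .
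$$

The case $s=0$ is the Laplace approximation. For $s=q$ we put $Q=G_{\{1,\dots,q\}}$, which is AGH. Define

$$
d=\min(n_q,s+1)\ \text{ if } s<q,\qquad d=n_q\ \text{ if } s=q.
$$

Part (a) of the next lemma is the decomposition of Xu and Rahman (2004), written for product functions.

**Lemma 1.** *(a) For univariate functions $F_1,\dots,F_q$,*

$$
Q\Big[\prod_aF_a(z_a)\Big]=\sum_{|S|\le s}\ \prod_{a\in S}\{GF_a-F_a(0)\}\prod_{a\notin S}F_a(0).
$$

*This also holds when $G$ is replaced by exact integration.*

*(b) The functional $E_\phi-Q$ is nonnegative on every monomial. It vanishes on monomials that have an odd exponent or degree less than $2d$. It is positive on some monomial of each even degree $2d,2d+2,\dots$*

Since $Q$ may have negative weights, $\tilde B$ need not be positive for extreme response patterns. We therefore read $\log\tilde B$ as $\chi(\tilde B)$, where $\chi$ is any fixed smooth function on $\mathbb R$ that equals the logarithm on $[1/2,\infty)$. For Laplace and AGH the logarithm itself may be used. If $n$ is bounded by a power of $p$, then, with probability tending to one, this convention has no effect in the neighborhood considered below.

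## 3 Statistical properties of the estimators

We keep $q$, $s$ and $n_q$ fixed. We write $\|\cdot\|_\infty$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The notation $X\succeq c$ means that all eigenvalues of $X$ are at least $c$. For some constant $K\ge1$, assume the following.

**(C1)** $\|\theta^\circ\|_\infty\le K$ and $\Psi^\circ\succeq1/K$.

**(C2)** For all $v\in\mathbb R^q$, $p^{-1}\sum_j(v^T\alpha_j^\circ)^2\ge|v|^2/K$. If $v_a=0$, the same holds with the sum restricted to $j\in Z_a$.

**(C3)** $p\to\infty$ and $p\le n^K$.

Condition (C2) is the usual rank condition for a confirmatory model (see Jöreskog, 1969), imposed at scale $p$. It holds if each factor has a fixed share of items that load on it alone, with loadings bounded away from zero. The other items may have any pattern of loadings. The model has *simple structure* if every item has exactly one free loading. Condition (C3) puts no upper limit on $n$.

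Let $\mathcal N=\{\theta:\|\theta-\theta^\circ\|_\infty\le p^{-1/(3K)}\}$, and define

$$
\rho=1+\lceil d/3\rceil,\qquad \rho_*=1+\min(s,\lceil n_q/3\rceil).
$$

**Proposition 1 (Consistency).** *Assume (C1)–(C3). With probability tending to one, each of $\ell$ and $\tilde\ell$ has exactly one stationary point in $\mathcal N$, which is its maximizer over $\mathcal N$. These points, $\hat\theta$ and $\tilde\theta$, satisfy*

$$
\|\tilde\theta-\hat\theta\|_\infty=O_p(p^{-\rho}).
$$

*Moreover, for every coordinate $i$,*

$$
\tilde\theta_i-\theta_i^\circ=O_p\big[\max(n^{-1/2},p^{-\rho})\big],\qquad\text{and}\qquad
\|\tilde\theta-\theta^\circ\|_\infty=O_p\Big[\max\Big(\sqrt{\tfrac{\log p}{n}},\,p^{-\rho}\Big)\Big].
$$

*If the structure is simple and $1\le s<q$, then $\rho$ can be replaced by $\rho_*\ge\rho$, here and in Propositions 3 and 4.*

The error in $\log f$ is of order $p^{1-\rho}$. The additional power arises as follows. The relative error is a smooth functional of $L/p$, in which each item and the latent density have weight $1/p$. Its derivative with respect to any one parameter is thus smaller by a factor $p$. The nearly flat directions do not undo this gain, because they correspond to shifts and rescalings of the latent variables, under which the DRM is invariant.

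**Proposition 2 (Sharpness).** *For every $q$, $s$ and $n_q$, there are a sequence of models satisfying (C1)–(C2), a fixed finite set $\mathcal A$ of coordinates and a constant $c>0$ such that, under (C3),*

$$
P\Big(\max_{i\in\mathcal A}|\tilde\theta_i-\hat\theta_i|\ge c\,p^{-\rho}\Big)\to1.
$$

*For $1\le s<q$, the same holds with $\rho_*$ in place of $\rho$ for a sequence of models with simple structure.*

Hence (2) is valid coordinatewise for all models satisfying (C1)–(C3) if and only if $\rho\ge\lfloor n_q/3\rfloor+1$. It fails for $s=1$ and $n_q\ge6$, even with two uncorrelated factors and items that all have intercept and loading equal to one. On the other hand, Proposition 1 improves (2) by a factor $p$ whenever $3\nmid n_q$ and either $s=q$ or $\lfloor s/3\rfloor\ge\lfloor n_q/3\rfloor$. Table 1 lists the exponents for the numbers of nodes used by Bianconcini et al. (2015).

*Table 1. Exact exponents for $q\ge4$. Values for simple structure are in brackets.*

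| $n_q$ | Stated in (2) | Laplace | $s=1$ | $s=2$ | $s=3$ | AGH |
|---|---|---|---|---|---|---|
| 5 | 2 | 2 | 2 (2) | 2 (3) | 3 (3) | 3 |
| 7 | 3 | 2 | 2 (2) | 2 (3) | 3 (4) | 4 |
| 11 | 4 | 2 | 2 (2) | 2 (3) | 3 (4) | 5 |

With five nodes and simple structure, $s=2$ is the first level that reaches the order of AGH. This agrees with the four-factor simulations of those authors, although their number of items is small.

**Proposition 3 (Asymptotic normality).** *Assume (C1)–(C3). Let $\sigma_i^2$ be the $i$th diagonal element of the inverse Fisher information of one subject in the exact model (1). Then $\sigma_i$ is bounded away from zero and infinity, and $\sqrt n(\hat\theta_i-\theta_i^\circ)/\sigma_i\to N(0,1)$ in distribution. If $n=o(p^{2\rho})$, the same holds for $\tilde\theta_i$.*

The exponent $2\rho$ cannot be raised. In the models of Proposition 2, $\tilde\theta$ is not $\sqrt n$-consistent when $n/p^{2\rho}\to\infty$. In particular, the Laplace estimator is efficient for $n=o(p^4)$, and AGH with four nodes is efficient for $n=o(p^6)$.

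## 4 A two-phase DRM estimator

By Proposition 2, adding nodes cannot compensate for a small $s$. However, the error of a cheap rule is small for each subject, so its mean can be estimated from few subjects. We use the difference estimator familiar from multilevel Monte Carlo (Giles, 2008) and from likelihood subsampling (Quiroz et al., 2019).

Let $\tilde f_1$ and $\tilde f_2$ be two DRM approximations, with exponents $\rho_1$ and $\rho_2$. For $1\le n_1\le n$, put

$$
\check\ell(\theta)=\sum_{l=1}^n\log\tilde f_1(y_l;\theta)+\frac n{n_1}\sum_{l=1}^{n_1}\{\log\tilde f_2(y_l;\theta)-\log\tilde f_1(y_l;\theta)\}.
$$

**Proposition 4 (Two-phase estimator).** *Assume (C1)–(C3). With probability tending to one, $\check\ell$ has a unique stationary point $\check\theta$ in $\mathcal N$, which is its maximizer over $\mathcal N$, and*

$$
\|\check\theta-\hat\theta\|_\infty=O_p\Big(p^{-\rho_1}\sqrt{\tfrac{\log p}{n_1}}+p^{-\rho_2}\Big).
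$$

*In particular, if $n_1=\lceil n/p^3\rceil$ and $n=o(p^{2\rho_2})$, then $\|\check\theta-\hat\theta\|_\infty=o_p(n^{-1/2})$, whatever the first rule.*

Whenever $n$ is bounded by a power of $p$, a fixed second rule meets this requirement. Then $\check\theta_i-\theta_i^\circ=O_p(n^{-1/2})$, with the efficient limit law of Proposition 3. The average number of nodes per subject exceeds that of the first rule by only $O(p^{-3}+n^{-1})$. The first rule may have $s=1$, or even $s=0$.

## 5 Conclusions

The accuracy of the DRM-based estimator is set by the smaller of $n_q$ and $s+1$. In general, three more dimensions and three more nodes are needed for each further power of $p$. Under simple structure, one more dimension and three more nodes suffice. The two-phase estimator confines this cost to a vanishing fraction of the sample.

The results have three limitations. They concern the maximizer near the true value and do not exclude distant maxima. The number of factors is fixed, and the constants depend on it. Finally, exploratory models are not covered, since the rule is not invariant under rotations of the latent variables.

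## Appendix A: Error of the approximation

Throughout, $p$ is large. The constants $c,C>0$ may change from line to line. They depend only on $K$, $q$, the rule, $\chi$ and the orders of the derivatives or expansions involved. We put $r=\rho-1$ and $\varepsilon=\log\tilde f-\log f$.

### A.1 Proof of Lemma 1

Let $\Pi_S$ be the summand indexed by $S$ in (a). Then $G_{S'}[\prod_aF_a]=\sum_{S\subseteq S'}\Pi_S$, which settles the case $s=q$. For $s<q$ and $|S|=j\le s$, the coefficient of $\Pi_S$ is

$$
\sum_{i=j}^s(-1)^{s-i}\binom{q-i-1}{s-i}\binom{q-j}{i-j}.
$$

This is the coefficient of $x^{s-j}$ in $\sum_k\binom{q-j}{k}x^k(1-x)^{q-j-k-1}=(1-x)^{-1}$, so it equals one.

By (a), $Q[\prod_az_a^{k_a}]$ equals $\prod_aG[x^{k_a}]$ if at most $s$ variables occur, and zero otherwise. The rule $G$ is exact for $x^k$ if $k$ is odd or $k<2n_q$. For even $k\ge2n_q$, subtract from $x^k$ its Hermite interpolant with double nodes at the nodes of $G$. The difference is a nonzero polynomial, and it is nonnegative because the derivative of order $2n_q$ of $x^k$ is nonnegative. Hence $0\le G[x^k]<E_\phi x^k$.

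Thus $E_\phi-Q$ is nonnegative on monomials. It is positive exactly when all exponents are even and either more than $s$ variables occur or some exponent is at least $2n_q$. This gives (b). ∎

### A.2 Regular functions

As in parameter expansion (Liu et al., 1998), we enlarge the model by letting $b\sim N(\mu,\Psi)$, with $\mu$ and the covariance matrix $\Psi$ unrestricted. The enlarged parameter $\vartheta$ has $p+1$ blocks of bounded size. Block $0$ is $(\mu,\Psi)$, and block $j$ holds the free parameters of item $j$. The true value $\vartheta^\circ$ has $\mu=0$. Put

$$
U=\{\|\vartheta-\vartheta^\circ\|_\infty\le\delta\},\quad\delta=p^{-1/(4K)},\quad u=L/p,\quad\Omega=-\nabla_b^2u(\hat b),\quad\Lambda=\sqrt p\,\hat C .
$$

Thus $\Lambda$ is the Cholesky factor of $\Omega^{-1}$.

For a list $I$ of coordinates of $\vartheta$, possibly empty or with repetitions, let $\partial_I$ be the corresponding derivative. Let $[I]$ be the number of different blocks that $I$ meets. Since $L$ is a sum of $p+1$ terms, each depending on one block, we have on $U$, for all $b$, $y$ and $k$,

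$$
|\partial_I\nabla_b^ku(b)|\le C(1+|b|)^Cp^{-[I]}.\tag{A.1}
$$

Let $b^\circ$ be the latent vector of the subject, $\pi_j=P(y_j=1\mid b^\circ)$ and $M=2e^{|b^\circ|}$. Define the event

$$
\mathcal G=\Big\{|b^\circ|\le(\log p)^{2/3},\ \Big|\sum_j(y_j-\pi_j)\alpha_j^\circ\Big|\le p^{2/3}\Big\}.
$$

By the normal tail bound and Hoeffding's inequality, $P(\mathcal G^c)$ decays faster than any power of $p$. All moments of $M$ are finite, and $M^C=p^{o(1)}$ on $\mathcal G$.

Call a function $F$ *regular* if, for all $I$,

$$
|\partial_IF|\le M^Cp^{-[I]}\quad\text{on }\mathcal G\times U,
$$

where $C$ depends on $I$ only through its length. The symbol $\mathcal R$ stands for any regular function.

Each term of the product rule or chain rule splits $I$ into lists $I_k$ with $\sum_k[I_k]\ge[I]$. Hence sums and products of boundedly many regular functions are regular. So is a smooth function of regular functions, provided that it and its derivatives are bounded by powers of $M$ at their values.

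**Lemma 2.** *On $\mathcal G\times U$, we have $\Omega\succeq M^{-C}$ and $|\hat b-b^\circ|\le M^C\delta$. At $\vartheta^\circ$, we have $|\hat b-b^\circ|\le M^Cp^{-1/3}$. The functions $\hat b$, $\nabla_b^ku(\hat b)$, $\Lambda$ and $\log\det\Omega$ are regular.*

*Proof.* Since $\kappa''(\eta)\ge e^{-|\eta|}/4$, (C2) gives $-\nabla_b^2u\succeq M^{-C}$ on the unit ball around $b^\circ$. The gradient $\nabla_bu(b^\circ)$ is at most $M^Cp^{-1/3}$ at $\vartheta^\circ$ and at most $M^C\delta$ on $U$. Concavity places $\hat b$ in that ball and gives the stated bounds.

Differentiating $\nabla_bu(\hat b)=0$ expresses $\Omega\,\partial_I\hat b$ as a sum of terms

$$
(\partial_{I_0}\nabla_b^{k+1}u)(\hat b)[\partial_{I_1}\hat b,\dots,\partial_{I_k}\hat b],
$$

where $I_0,\dots,I_k$ split $I$ and $I_1,\dots,I_k$ are shorter than $I$. Induction and (A.1) show that $\hat b$ is regular, and then so is $\nabla_b^ku(\hat b)$. The entries of $\Lambda$ are obtained from $\Omega$ by arithmetic operations and square roots, with denominators and radicands at least $M^{-C}$. So $\Lambda$ is regular, and likewise $\log\det\Omega$. ∎

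### A.3 Expansion of the error

Define $T_k(z)=\nabla_b^ku(\hat b)[\Lambda z,\dots,\Lambda z]/k!$, and define polynomials $P_k$ by the formal identity

$$
\exp\Big\{\sum_{k\ge3}t^{k-2}T_k(z)\Big\}=\sum_{k\ge0}t^kP_k(z).
$$

Then $P_k$ has regular coefficients, degree at most $3k$, and the parity of $k$.

**Lemma 3.** *Both $B$ and $\tilde B$ have the form $1+p^{-1}\mathcal R$. For every fixed $N$,*

$$
\tilde B-B=\sum_{k<N}p^{-k}(Q-E_\phi)P_{2k}+p^{-N}\mathcal R,\qquad\varepsilon=(\tilde B-B)(1+p^{-1}\mathcal R).\tag{A.2}
$$

*In particular,*

$$
\varepsilon=p^{-r}\beta+p^{-r-1}\mathcal R,\qquad\text{where }\beta=(Q-E_\phi)P_{2r}\text{ is regular}.\tag{A.3}
$$

*Proof.* For $0\le t\le p^{-1/2}$, put

$$
\nu_t(z)=\frac t2\int_0^1(1-x)^2\,\nabla_b^3u(\hat b+xt\Lambda z)[\Lambda z,\Lambda z,\Lambda z]\,dx .
$$

For $t>0$ this equals $t^{-2}\{u(\hat b+t\Lambda z)-u(\hat b)\}+|z|^2/2$, so $\nu_t=\nu$ at $t=p^{-1/2}$. By (A.1) and Lemma 2,

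$$
|\partial_I\partial_t^k\nu_t(z)|\le M^C(1+|z|)^Cp^{-[I]},
$$

and $|\nu_t(z)|\le1$ for $|z|\le4$.

The function $\nu_t(z)-|z|^2/2$ is concave, vanishes at zero, and is at most $-7$ on $|z|=4$. It is therefore at most $-|z|$ for $|z|\ge4$. So we may differentiate under the integral sign. It follows that $E_\phi e^{\nu_t}$, $Qe^{\nu_t}$ and all their derivatives in $t$ are regular, uniformly in $t$.

Apply Taylor's formula in $t$ with integral remainder. The coefficients are $E_\phi P_k$ and $QP_k$, which vanish for odd $k$. This proves the first assertion and the expansion of $\tilde B-B$. In particular, $\tilde B\ge1/2$ on $\mathcal G\times U$, which justifies the remark on $\chi$ in Section 2. The formula for $\varepsilon$ follows from

$$
\log\tilde B-\log B=(\tilde B-B)\int_0^1\{B+x(\tilde B-B)\}^{-1}dx .
$$

Finally, $k<r$ implies $6k<2d$, so these terms of (A.2) vanish by Lemma 1(b). ∎

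**Lemma 4.** *Under simple structure, and for $1\le s<q$, we have $\varepsilon=p^{1-\rho_*}\mathcal R$.*

*Proof.* On polynomials, write $Q-E_\phi=\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ acts on monomials in at most $s$ variables and $\mathcal E_2$ on the others. Since $\mathcal E_1P_{2k}=0$ for $3k<n_q$, the contribution of $\mathcal E_1$ to (A.2) is $p^{-\lceil n_q/3\rceil}\mathcal R$. It remains to show that $\mathcal E_2$ contributes $p^{-s}\mathcal R$.

Call a function *item-regular* if it satisfies the definition of regularity with block $0$ not counted in $[I]$. This class contains $\Psi$ and the regular functions, and has the same closure properties. An item-regular function divided by $p$ is regular.

Under simple structure, $\Omega=\Delta+p^{-1}\Psi^{-1}$, with $\Delta$ diagonal and regular and $\Delta\succeq M^{-C}$. The Cholesky factor of $(\Delta+x\Psi^{-1})^{-1}$ is diagonal at $x=0$. Integrating its derivative over $0\le x\le1/p$ shows that each off-diagonal entry of $\Lambda$ is $p^{-1}$ times an item-regular function. Also, for $m\ge3$, the tensor $\nabla_b^mu$ is diagonal. Hence $T_m=\sum_a\tau_{am}(\Lambda z)_a^m$, with regular $\tau_{am}$.

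Put $t=p^{-1/2}$. Then $t^{2k}P_{2k}$ is a linear combination of products of factors

$$
t^{m-2}\tau_{am}\prod_{i=1}^m\Lambda_{aa_i}z_{a_i},\qquad m\ge3.
$$

If $j$ of the indices $a_i$ differ from $a$, such a factor is a monomial times $t^{m-2+2j}$ times an item-regular coefficient. Allot $m-2+j$ of these powers of $t$ to $z_a$, and one to each of the $j$ occurrences of other variables. The number allotted to a variable has the parity of its exponent in the factor, and is positive if the variable occurs.

A product contributes to $\mathcal E_2$ only if at least $s+1$ variables occur in it, all with even exponents. Each of them then receives a positive even number of powers of $t$. So the contribution is $p^{-s-1}$ times an item-regular function, which has the form $p^{-s}\mathcal R$. ∎

### A.4 Bounds for all response patterns

By (3),

$$
\log f=p\,u(\hat b)+\tfrac q2\log(2\pi/p)-\tfrac12\log\det\Omega+\log B.\tag{A.4}
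$$

**Lemma 5.** *There is a function $W$ of $(b^\circ,y)$, with $EW^4\le C$, such that on $U$, for lists of length one to three,*

$$
|\partial_I\log f|\le Wp^{1-[I]},\qquad|\partial_I\varepsilon|\le Wp^{1-\rho-[I]}.
$$

*In the setting of Lemma 4, $\rho$ may be replaced by $\rho_*$. The event $\mathcal G^c$ contributes less than any power of $p$ to the expectations of these derivatives.*

*Proof.* On $\mathcal G$, take $W=M^C$ and use (A.4) and Lemmas 2–4. It suffices to bound the derivatives by $p^C$ for all $y$, since we can then take $W=p^C$ on $\mathcal G^c$.

For all $y$, the eigenvalues of $-\nabla_b^2L$ lie in $[c,Cp]$, and $|\nabla_bL(0)|\le Cp$. Hence $|\hat b|\le Cp$. The induction in Lemma 2 then bounds by $p^C$ the derivatives of $L(\hat b)$, of $\log\det\hat C$, and of $\nu$ at the nodes.

Since $\nu(z)\le|z|^2/2$, $\tilde B$ is bounded, and the derivatives of $\chi(\tilde B)$ are at most $p^C$. For a rule with positive weights, the derivatives of $\log\tilde B$ are polynomials in weighted averages of products of derivatives of $\nu$, so the same bound holds.

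The derivatives of $\log f$ are polynomials in posterior means of products of derivatives of $L$. The posterior density is at most $Cp^{q/2}e^{-c|b-\hat b|^2}$, so these are also at most $p^C$. ∎

We often use the following count. For fixed $i$, the sum of $p^{1-[I]}$ over the lists $I$ of length two or three that start with $i$ is bounded.

## Appendix B: Proofs of Propositions 1, 3 and 4

### B.1 Invariance

Let $A$ be the $p\times q$ loading matrix and $\alpha_0$ the vector of intercepts. For $m\in\mathbb R^q$ and a positive diagonal matrix $D$, the substitution $b\mapsto Db+m$ gives the transformation

$$
(\alpha_0,A,\mu,\Psi)\mapsto(\alpha_0-AD^{-1}m,\ AD^{-1},\ D\mu+m,\ D\Psi D).\tag{B.1}
$$

It preserves the zero loadings. It sends $\hat b$ to $D\hat b+m$ and $\hat C$ to $D\hat C$, and it divides $e^{L(\hat b)}$ by $\det D$. So it leaves $\nu$, $f$ and $\tilde f$ unchanged.

Define a matrix $R$ with $2q$ rows by

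$$
R(\vartheta-\vartheta^\circ)=\Big(A^{\circ T}(\alpha_0-\alpha_0^\circ),\ \operatorname{diag}\{A^{\circ T}(A-A^\circ)\}\Big).
$$

Constraints of this form are also used by Cui and Xu (2026). At a point of $U$, the derivative of $R\vartheta$ with respect to $(m,\log D)$ is block diagonal, with blocks $-A^{\circ T}A$ and $-\operatorname{diag}(A^{\circ T}A)$. It is invertible by (C2).

Let $\Gamma(\vartheta)$ be the value of $\theta$ on the orbit of $\vartheta$. It has intercepts $\alpha_0+A\mu$, loadings $A\operatorname{diag}(\Psi)^{1/2}$, and the correlations of $\Psi$. Conversely, the orbit of a value $\theta$ near $\theta^\circ$ meets the set $\{R(\vartheta-\vartheta^\circ)=0\}$ at exactly one point, given by

$$
D_{aa}=\frac{(A^{\circ T}A)_{aa}}{(A^{\circ T}A^\circ)_{aa}},\qquad D^{-1}m=(A^{\circ T}A)^{-1}A^{\circ T}(\alpha_0-\alpha_0^\circ).
$$

Both maps are Lipschitz in the maximum norm, uniformly in $p$. In particular, the second one sends $\mathcal N$ into the interior of $U$.

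### B.2 The information matrix

Let $\mathcal J=-E\nabla^2\log f$ be the Fisher information for $\vartheta$ at $\vartheta^\circ$. Following the device of Silvey (1959), put $\mathcal H=\mathcal J+p^{-1}R^TR$. The Schur complement in the next proof also appears in Cui and Xu (2026).

**Lemma 6.** *We have $\mathcal H\succeq c$ and $\|\mathcal H\|_\infty+\|\mathcal H^{-1}\|_\infty\le C$.*

*Proof.* We work at $\vartheta^\circ$. By (A.4), the Hessian of $\log f$ differs on $\mathcal G$ from that of $L(\hat b)$ by a matrix of norm at most $M^C/p$. The Hessian of $L(\hat b)$ is

$$
L_{\vartheta\vartheta}+L_{\vartheta b}(-L_{bb})^{-1}L_{b\vartheta},
$$

evaluated at $\hat b$. By (A.1) and Lemma 2, evaluating it at $b^\circ$ changes the entry $I$ by at most $M^Cp^{-1/3}p^{1-[I]}$. The change in norm is thus at most $M^Cp^{-1/3}$.

Take a unit vector $v$, with block $0$ equal to $v_0$. Arrange its item blocks as the rows $V_j$ of a matrix $V$ with columns $0,\dots,q$, with zeros in the positions of the fixed loadings. Put $x=(1,b^{\circ T})^T$ and $w_j=\pi_j(1-\pi_j)$. At $b^\circ$, the following hold.

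- The form $-L_{\vartheta\vartheta}[v,v]$ equals $\sum_jw_j(V_jx)^2$ plus a term with mean $v_0^T\mathcal J_0v_0$. Here $\mathcal J_0\succeq c$ is the information of the family $N(\mu,\Psi)$.
- The matrix $-L_{bb}$ dominates $\Xi=\sum_jw_j\alpha_j\alpha_j^T$, and $\Xi\succeq pM^{-C}$.
- We have $L_{b\vartheta}v=-\xi+\zeta$, where $\xi=\sum_jw_j(V_jx)\alpha_j$ satisfies $|\xi|\le M^C\sqrt p$. The vector $\zeta$ is $\sum_j(y_j-\pi_j)(V_{j1},\dots,V_{jq})^T$ plus a term from block $0$, so $E(|\zeta|^2\mid b^\circ)\le M^C$.

The terms containing $\zeta$ have expectation $O(p^{-1/2})$, and the contribution of $\mathcal G^c$ is negligible. Therefore, uniformly in $v$,

$$
v^T\mathcal Jv\ge E\Big[\sum_jw_j(V_jx)^2-\xi^T\Xi^{-1}\xi\Big]+c|v_0|^2-o(1).
$$

The bracket equals $\min_{m\in\mathbb R^q}\sum_jw_j(V_jx-\alpha_j^Tm)^2$. Write $V=A^\circ X+Y$, with $A^{\circ T}Y=0$. When $|b^\circ|\le1$, all $w_j\ge c$, and the bracket is at least $c|Yx|^2$. Its expectation is thus at least $c\|Y\|_F^2$, in the Frobenius norm.

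For $a\ge1$, column $a$ of $V$ vanishes on $Z_a$. So (C2) gives $p\sum_{a'\ne a}X_{a'a}^2\le C\|Y\|_F^2$. The vector $Rv$ consists of column $0$ and the entries $(a,a)$ of $A^{\circ T}A^\circ X$, so it controls the remaining entries of $X$. We obtain

$$
\|V\|_F^2\le Cp\|X\|_F^2+\|Y\|_F^2\le C\big(\|Y\|_F^2+p^{-1}|Rv|^2\big).
$$

This proves $\mathcal H\succeq c$.

By Lemma 5, the entry $I$ of $\mathcal H$ is at most $Cp^{1-[I]}$, so $\|\mathcal H\|_\infty\le C$. Suppose now that $\mathcal Hv=v'$. Then

$$
\|v\|_1\le C\sqrt p\,|v|\le C\sqrt p\,|v'|\le Cp\|v'\|_\infty .
$$

So the entries of $\mathcal H$ outside the diagonal blocks contribute at most $C\|v'\|_\infty$ to each coordinate of $\mathcal Hv$. Each diagonal block has eigenvalues at least $c$. Hence $\|v\|_\infty\le C\|v'\|_\infty$. ∎

### B.3 Perturbation of the likelihood

Let $X_1,\dots,X_m$ be independent and identically distributed vectors in $\mathbb R^N$. Symmetrization and the sub-Gaussian maximal inequality (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give

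$$
E\Big\|\frac1m\sum_l(X_l-EX_l)\Big\|_\infty\le C\Big(\frac{\log(2N)}m\,E\|X_1\|_\infty^2\Big)^{1/2}.\tag{B.2}
$$

Put $\lambda=(n^{-1}\log p)^{1/2}$. By (C3), $\lambda=o(p^{-1/(3K)})$ and $\lambda^2=o(n^{-1/2})$. Define

$$
\Phi_0(\vartheta)=n^{-1}\ell(\vartheta)-|R(\vartheta-\vartheta^\circ)|^2/(2p).
$$

Apply (B.2) to the score, and to the entries of the Hessian multiplied by $p^{[I]-1}$. Together with the bound on third derivatives in Lemma 5, this gives, uniformly on $U$,

$$
\|\nabla\Phi_0(\vartheta^\circ)\|_\infty=O_p(\lambda),\qquad\|\nabla^2\Phi_0(\vartheta)+\mathcal H\|_\infty\le O_p(1)\,(\lambda+\|\vartheta-\vartheta^\circ\|_\infty).\tag{B.3}
$$

**Lemma 7.** *Let $\bar\varepsilon$ be a smooth random function, invariant under (B.1), with*

$$
\sup_U\big(\|\nabla\bar\varepsilon\|_\infty+\|\nabla^2\bar\varepsilon\|_\infty\big)=O_p(p^{-2}).
$$

*With probability tending to one, $\Phi=\Phi_0+\bar\varepsilon$ has a unique stationary point $\tilde\vartheta$ in $U$. It satisfies $R(\tilde\vartheta-\vartheta^\circ)=0$, and $\Gamma(\tilde\vartheta)$ is the only stationary point and the maximizer of $n^{-1}\ell+\bar\varepsilon$ in $\mathcal N$.*

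*Let $\hat\vartheta$ be the point obtained for $\bar\varepsilon=0$. Then $\|\hat\vartheta-\vartheta^\circ\|_\infty=O_p(\lambda)$ and*

$$
\tilde\vartheta-\hat\vartheta=\{\mathcal H^{-1}+o_p(1)\}\nabla\bar\varepsilon(\hat\vartheta),\tag{B.4}
$$

*where the $o_p(1)$ is in the norm $\|\cdot\|_\infty$.*

*Proof.* By (B.3), $\sup_U\|\nabla^2\Phi+\mathcal H\|_\infty=o_p(1)$ and $\|\nabla\Phi(\vartheta^\circ)\|_\infty=o_p(\delta)$. By Lemma 6, with probability tending to one, $\Phi$ is strictly concave on $U$ and $\vartheta\mapsto\vartheta+\mathcal H^{-1}\nabla\Phi(\vartheta)$ is a contraction of $U$ into itself, with constant $1/2$. Its fixed point $\tilde\vartheta$ is within $C\|\nabla\Phi(\vartheta^\circ)\|_\infty$ of $\vartheta^\circ$. So $\Gamma(\tilde\vartheta)$ is interior to $\mathcal N$.

Along the orbit of $\tilde\vartheta$ only the penalty varies. The invertibility noted in Section B.1 therefore forces $R(\tilde\vartheta-\vartheta^\circ)=0$. Every point of $\mathcal N$ has a representative in $U$ with zero penalty, which gives the assertions about $\Gamma(\tilde\vartheta)$.

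Finally, $\nabla\Phi(\hat\vartheta)=\nabla\bar\varepsilon(\hat\vartheta)$. Integrating $\nabla^2\Phi$ between $\hat\vartheta$ and $\tilde\vartheta$ gives (B.4). ∎

### B.4 Completion of the proofs

*Propositions 1 and 3.* Take $\bar\varepsilon=n^{-1}\sum_l\varepsilon(y_l)$. By Lemma 5, its gradient and Hessian are $O_p(p^{-\rho})$ in $\|\cdot\|_\infty$, uniformly on $U$. Lemma 7 gives existence and uniqueness, together with

$$
\|\tilde\theta-\hat\theta\|_\infty=O_p(p^{-\rho}),\qquad\|\hat\theta-\theta^\circ\|_\infty=O_p(\lambda).
$$

The same argument applies with $\rho_*$ under simple structure. It remains to prove the limit law of $\hat\theta_i$.

Let $\Gamma'$ be the derivative of $\Gamma$ at $\vartheta^\circ$. Let $\gamma^T$ be its $i$th row, and put $v=\mathcal H^{-1}\gamma$. Each coordinate of $\Gamma$ depends smoothly on at most two blocks, and $1\le|\gamma|\le\|\gamma\|_1\le C$. By (B.3),

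$$
\hat\theta_i-\theta_i^\circ=n^{-1}\sum_lv^T\nabla\log f(y_l;\vartheta^\circ)+O_p(\lambda^2).
$$

Since $\mathcal H$ is symmetric, Lemma 6 gives $\|v\|_1\le C$. So the summands are bounded by $CW$, and they have mean zero and variance $v^T\mathcal Jv$.

If $v'$ is tangent to the orbit at $\vartheta^\circ$, then $\mathcal Jv'=0$ and $\gamma^Tv'=0$. Hence $(Rv')^TRv=0$. The vectors $Rv'$ fill $\mathbb R^{2q}$, so $Rv=0$ and $\mathcal Jv=\gamma$. The variance is therefore $\gamma^T\mathcal H^{-1}\gamma$, which lies in $[c,C]$.

Let $\mathcal J_\theta$ be the information for $\theta$. Then $\mathcal J=\Gamma'^T\mathcal J_\theta\Gamma'$, and $\Gamma'$ is onto. So $\mathcal J_\theta\Gamma'v$ is the $i$th unit vector. As $i$ is arbitrary, $\mathcal J_\theta$ is invertible, and $\gamma^Tv=(\mathcal J_\theta^{-1})_{ii}=\sigma_i^2$. Lyapunov's theorem completes both proofs. ∎

*Proposition 4.* Let $\varepsilon_1$ and $\varepsilon_2$ be the errors of the two rules. Lemma 7 applies to

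$$
\bar\varepsilon=\Big\{\frac1n\sum_{l\le n}\varepsilon_1(y_l)-\frac1{n_1}\sum_{l\le n_1}\varepsilon_1(y_l)\Big\}+\frac1{n_1}\sum_{l\le n_1}\varepsilon_2(y_l).
$$

At $\vartheta^\circ$, the gradient of the term in braces has mean zero. By (B.2) and Lemma 5, it is $O_p\{p^{-\rho_1}(n_1^{-1}\log p)^{1/2}\}$. Moving to $\hat\vartheta$ changes it by $O_p(p^{-\rho_1}\lambda)$, which is no larger. The gradient of the last term is $O_p(p^{-\rho_2})$ on $U$. Now (B.4) gives the bound.

For $n_1\ge n/p^3$, the first term of the bound is at most $n^{-1/2}(p^{-1}\log p)^{1/2}$, because $\rho_1\ge2$. This gives the last assertion. ∎

## Appendix C: Proof of Proposition 2

By (B.2), (B.4) and Lemma 5,

$$
\tilde\vartheta-\hat\vartheta=\mathcal H^{-1}E\nabla\varepsilon(\vartheta^\circ)+o_p(p^{-\rho}),\qquad\tilde\theta-\hat\theta=\Gamma'\mathcal H^{-1}E\nabla\varepsilon(\vartheta^\circ)+o_p(p^{-\rho}),
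$$

and likewise with $\rho_*$ under simple structure. Recall that $\|\mathcal H\|_\infty\le C$ and that the maps in Section B.1 are Lipschitz. So, to bound $\|\tilde\theta-\hat\theta\|_\infty$ from below, it suffices to find one coordinate of $E\nabla\varepsilon$ of exact order $p^{-\rho}$, or $p^{-\rho_*}$.

Our models have $\Psi^\circ=I_q$ and finitely many types of identical items. The leading term of $\tilde\theta-\hat\theta$ is invariant under permutations of items of one type. We can therefore let $\mathcal A$ consist of the correlations and the parameters of one item of each type.

### C.1 General loadings

Let the types have parameters $(\gamma_{0i},\gamma_i)$ and proportions $\omega_i+O(1/p)$, with $\omega_i>0$. For each factor we include a type with unit loading on that factor and all other loadings fixed at zero. All loadings of the other types are free. Then (C1) and (C2) hold. Put

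$$
\bar\kappa(b)=\sum_i\omega_i\kappa(\gamma_{0i}+\gamma_i^Tb).
$$

The coefficient $\beta$ in (A.3) is a fixed function of the tensors $X_k=-\nabla_b^ku(\hat b)$, for $2\le k\le2r+2$. It is real analytic on the connected set where $X_2$ is positive definite. Let $\bar\beta(b)$ be its value at $X_k=\nabla^k\bar\kappa(b)$.

For $k\ge2$, the function $-\nabla_b^ku$ does not involve $\mu$, and at $\vartheta^\circ$ it equals $\nabla^k\bar\kappa+O(1/p)$. Also, $\partial\hat b/\partial\mu=(p\Omega)^{-1}$ at $\vartheta^\circ$. So (A.3) and Lemmas 2 and 5 give

$$
p^{r+1}E\nabla_\mu\varepsilon\to EF(b^\circ),\qquad F=(\nabla^2\bar\kappa)^{-1}\nabla\bar\beta,\qquad|F(b)|\le e^{C(1+|b|)}.\tag{C.1}
$$

We choose the types in three steps so that the limit is not zero.

*Step 1.* Take $X_2=I_q$, $T_3=(z_1+\dots+z_q)^3$, and $T_k=0$ for $k\ge4$. Then $P_{2r}=(z_1+\dots+z_q)^{6r}/(2r)!$. Since $6r\ge2d$, Lemma 1(b) gives $\beta<0$. On the other hand, $\beta=0$ when all tensors of order three and above vanish. So there is a largest $k_0\ge3$ with $\partial\beta/\partial X_{k_0}\not\equiv0$.

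Let $X_{k+1,1}$ be the tensor obtained from $X_{k+1}$ by fixing one index at $1$, and put

$$
J(X_2,\dots,X_{2r+3})=\sum_{k\le k_0}\big\langle\partial\beta/\partial X_k,\ X_{k+1,1}\big\rangle .
$$

At $X_k=\nabla^k\bar\kappa(0)$, this is $\partial\bar\beta/\partial b_1$ at zero. The tensor $X_{k_0+1}$ enters only the last term, and $X_{k_0+1,1}$ can be any symmetric tensor. Hence $J\not\equiv0$. Being analytic, $J$ does not vanish on any open set.

*Step 2.* The tuples $(\kappa^{(k)}(\gamma_0)\gamma^{\otimes k})_{2\le k\le2r+3}$ of single items span the space of all tuples of symmetric tensors. Indeed, a linear form that annihilates them gives an identity $\sum_k\kappa^{(k)}(\gamma_0)H_k(\gamma)=0$, with $H_k$ a homogeneous polynomial of degree $k$. No derivative of $\kappa$ vanishes identically, so every $H_k$ is zero.

Choose types whose tuples form a basis, and add the $q$ types described above. As the positive weights vary, the tuples $(\nabla^k\bar\kappa(0))_k$ fill an open set. So $J\ne0$ for some weights. Since $J$ is homogeneous of degree $-r$, the weights can be normalized to sum to one. Thus $F(0)\ne0$.

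*Step 3.* Replacing each $\gamma_{0i}$ by $\gamma_{0i}+\gamma_i^Tm$ replaces $F$ by $F(\cdot+m)$. We have

$$
EF(b^\circ+m)=e^{-|m|^2/2}E\{F(b^\circ)e^{m^Tb^\circ}\}.
$$

By uniqueness of Laplace transforms, this is nonzero for some $m$. This proves the first assertion.

### C.2 Simple structure

Give each factor $p/q+O(1)$ items, with the same types and proportions for all factors. Put $k=\lceil n_q/3\rceil$, and let $\mathcal S_i$ be the $i$th elementary symmetric polynomial. When $\Psi$ is diagonal, $\nu(z)=\sum_a\nu_a(z_a)$.

*Case $s\ge k$.* Here $\rho_*=k+1$. For diagonal $\Psi$, Lemma 1(a) gives

$$
\tilde B=\sum_{i\le s}\mathcal S_i(x_1,\dots,x_q),\qquad x_a=Ge^{\nu_a}-1=p^{-1}\mathcal R.
$$

This differs from $\prod_a(1+x_a)$ by $p^{-s-1}\mathcal R$. Hence, up to $O(M^Cp^{-s-2})$, the derivative $\partial\varepsilon/\partial\mu_1$ equals that of the AGH error for the first factor alone. Choose the types as in Section C.1, with one factor. By (C.1), the expectation has exact order $p^{-k-1}$.

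*Case $1\le s<k$.* Here $\rho_*=s+1$. Give every item intercept one and loading one. A dot denotes the derivative with respect to $\Psi_{12}$ at $\vartheta^\circ$.

Let $Q_\infty$ be the rule $Q$ with $G$ replaced by exact integration. The proof of Lemma 3 also applies to $Q_\infty$, and $Q-Q_\infty=\mathcal E_1$ on polynomials. As $k\ge s+1$, (A.2) and Lemma 4 give

$$
\dot\varepsilon=(Q_\infty-E_\phi)[\dot\nu e^\nu]+O(M^Cp^{-s-2})\quad\text{on }\mathcal G.
$$

The only nonzero off-diagonal entries of $\dot\Omega$ are $\dot\Omega_{12}=\dot\Omega_{21}=-1/p$. So the only one of $\dot\Lambda$ is $\dot\Lambda_{21}=\Lambda_{11}\Lambda_{22}^2/p$. Since $\nabla_b^3u$ is diagonal, it follows that

$$
\dot\nu=p^{-1}\Lambda_{11}\Lambda_{22}\,z_1\nu_2'(z_2)+\sum_a\dot\nu_a(z_a),
$$

where $\dot\nu_a$ arises from the changes in $\hat b_a$ and $\Lambda_{aa}$.

Write $T_3=\sum_a\tau_az_a^3$ and $T_4=\sum_a\tau_a'z_a^4$, and put $\beta_a=3\tau_a'+\tfrac{15}2\tau_a^2$. Taylor expansion in $t$, as in Lemma 3, gives

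$$
E_\phi e^{\nu_a}-1=\beta_a/p+O(M^Cp^{-2}),\qquad E_\phi[\dot\nu_ae^{\nu_a}]=O(M^Cp^{-2}),
$$

$$
E_\phi[z_ae^{\nu_a}]=E_\phi[\nu_a'e^{\nu_a}]=3\tau_ap^{-1/2}+O(M^Cp^{-1}).
$$

The functions $z_1$, $\nu_2'$ and $\dot\nu_a$ vanish at zero. By Lemma 1(a), the terms $\dot\nu_a$ contribute $O(M^Cp^{-s-2})$, and

$$
p^{s+1}\dot\varepsilon=-(3\tau_1\Lambda_{11})(3\tau_2\Lambda_{22})\,\mathcal S_{s-1}(\beta_3,\dots,\beta_q)+O(M^Cp^{-1/2}).
$$

Put $\eta_a=1+b_a^\circ$ and $w_a=\kappa''(\eta_a)$. Then $\kappa'''(\eta_a)=-2w_a^2\sinh\eta_a$, $\kappa'''(\eta_a)^2=w_a^2(1-4w_a)$ and $\kappa''''(\eta_a)=w_a(1-6w_a)$. Hence, up to errors $O(M^Cp^{-1/3})$,

$$
\Lambda_{aa}^2=\frac q{w_a},\qquad3\tau_a\Lambda_{aa}=q\sinh\eta_a,\qquad\beta_a=\frac{q(1-w_a)}{12w_a}>0 .
$$

The $\eta_a$ are independent $N(1,1)$ variables, so

$$
p^{s+1}E\dot\varepsilon\to-q^2e\,(\sinh1)^2\binom{q-2}{s-1}\Big\{E\,\frac{q(1-w_1)}{12w_1}\Big\}^{s-1}\ne0.
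$$

This completes the proof. ∎
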